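\documentclass[10pt]{amsart}
\usepackage{amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\cL}{\mathcal L}
\newcommand{\cE}{\mathcal E}
\newcommand{\cD}{\mathcal D}
\newcommand{\vps}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\med}{\operatorname{med}}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator*{\osc}{osc}

\begin{document}

\title[It\^o's formula for Borel functions]
{It\^o's formula for Borel functions of nondegenerate It\^o processes
and the Bellman equation of utility maximization}
\author{Claude}
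\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $\xi$ be an It\^o process in $\R^n$, not necessarily Markov, whose drift,
diffusion matrix and inverse diffusion matrix are locally bounded. We prove that
if $f$ is a Borel function and $f(t,\xi_t)$ is a semimartingale, then $f$ has, in
the approximate sense, a time derivative and two space derivatives at almost every
point visited by $\xi$. It\^o's formula holds with these derivatives, up to a
predictable singular process of finite variation.

We then consider an incomplete Markov diffusion market with bounded measurable,
uniformly elliptic coefficients, and a strictly increasing concave utility of
power growth (of order less than one at infinity). The value function is
continuous. It has a second order expansion and solves the Bellman equation at
almost every point where its second derivative in wealth is negative. This is
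almost every point if relative risk aversion is bounded away from zero. If it is
also bounded above, the optimal strategy is given by Merton's feedback formula for
almost every initial capital.

\bigskip
\noindent{\bf 2020 Mathematics Subject Classification}: 60H05, 60H30, 91G10, 49L12.

\noindent{\bf Key words and phrases}: It\^o's formula, semimartingale function,
approximate derivative, utility maximization, Bellman equation, incomplete markets.
\end{abstract}

\maketitle

\section{Introduction}

One of the basic problems of mathematical finance is to maximize the expected
utility $EU(X_T)$ over nonnegative self-financing wealth processes $X$. Dynamic
programming attaches to it the value function
\begin{equation}\label{V}
V(t,x)=\esssup_{X:\,X_t=x}E\big(U(X_T)\,|\,\F_t\big).
\end{equation}
If prices and factors form a Markov diffusion $\xi$, then $V(t,x)=v(t,x,\xi_t)$,
and since Merton \cite{Me} one expects $v$ to solve the Bellman equation. The
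optimality principle, however, says only that certain compositions of $v$ with
It\^o processes are semimartingales. So one has to ask what can be said about a
function $f$ when all that is known is that $f(t,\xi_t)$ is a semimartingale.

Mania and Tevzadze \cite{MT} derived a backward stochastic PDE for \eqref{V} under
regularity assumptions on $V$. They meet this question in their Section 5, where
they pass to the Bellman equation of a diffusion market with measurable
coefficients. Their tool is a theorem of Chitashvili and Mania \cite{CM96}. It
produces the sum $f_t+\frac12\tr(af_{zz})$ as a single object, a generalized
$L$-operator, defined by approximation relative to the given diffusion. As noted in
\cite{MT}, the separate terms need not exist as generalized derivatives. With
measurable coefficients the Bellman equation is obtained there for power,
exponential and logarithmic utilities. For a general utility it is stated for
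smooth coefficients.

Our goal is to show that the separate derivatives do exist in a pointwise sense,
and that the Markov property plays no role in this. Let
\begin{equation}\label{xi}
\xi_t=\xi_0+\int_0^tb_s\,ds+M_t,\qquad \la M\ra_t=\int_0^ta_s\,ds,
\end{equation}
where $M$ is a continuous local martingale in an arbitrary filtration and the
processes $b$, $a$, $a^{-1}$ are locally bounded. Theorem \ref{main} states that if
$f$ is Borel and $Y_t=f(t,\xi_t)$ is a semimartingale, then the approximate
derivatives $f_t,f_z,f_{zz}$ exist at $(t,\xi_t)$ for almost all $(t,\omega)$, and
\begin{equation}\label{ito}
Y_t=Y_0+\int_0^tf_z(s,\xi_s)\cdot d\xi_s
+\int_0^t\Big(f_t+\frac12\tr(a_sf_{zz})\Big)(s,\xi_s)\,ds+A^{\rm s}_t .
\end{equation}
Here $A^{\rm s}$ is predictable, of finite variation and singular with respect to
$dt$. In particular, if $f(t,\xi_t)$ is an It\^o process, then It\^o's formula holds
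in its classical form. The derivatives are computed from $f$ alone and do not
depend on the model.

In Theorem \ref{bell} we return to the Markov market of \cite{MT}, with bounded
measurable and uniformly elliptic coefficients. For a strictly increasing concave
utility of power growth we show that $v$ is continuous and solves the Bellman
equation almost everywhere on $\{v_{xx}<0\}$. This set has full measure if relative
risk aversion is bounded away from zero. Under two-sided bounds we also obtain the
feedback form of the optimal strategy for almost every initial capital. We do not
prove a uniqueness theorem for the equation.

Most extensions of It\^o's formula go in the opposite direction and assume some
regularity of $f$; see Krylov \cite{K80}, F\"ollmer and Protter \cite{FP}, Lowther
\cite{Lo} and, recently, Ananova and Cont \cite{AC}. The converse results known to
us concern Markov processes. \c Cinlar, Jacod, Protter and Sharpe \cite{CJPS}
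described semimartingale functions through excessive functions, and Chitashvili and
Mania \cite{CM96,CM97} through smooth approximations. For the Laplacian,
approximate second derivatives of potentials come from Calder\'on--Zygmund theory,
and Ambrosio, Ponce and Rodiac \cite{APR} identified their trace with the
absolutely continuous part of the Laplacian. These methods need a fixed generator,
which the process \eqref{xi} does not have.

For general utilities, Kramkov and S\^\i rbu \cite{KSi} proved that $V(0,x)$ is
twice differentiable in $x$ under two-sided bounds on risk aversion. Mania and
Tevzadze \cite{MT17} gave conditions for the solvability of the backward stochastic
PDE in complete markets. For regular coefficients see also \cite{NZ} (viscosity
solutions) and \cite{FGG} (regularity through the dual equation).

The proof of \eqref{ito} has three parts.

1) By optimal stopping we construct a majorant $Z\ge Y$ whose drift is bounded above
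and which agrees with $Y$ most of the time. This is a martingale relative of the
Calder\'on--Zygmund decomposition.

2) The lower edge of the set of values of $(t,\xi_t,Z_t)$ is a deterministic
function. It is a viscosity supersolution of an extremal equation, by an argument
familiar from stochastic viability (cf.\ \cite{BPQR}). We show that it coincides
with $f$ where $Z=Y$. This replaces the Markov property and gives access to the
differentiability theory of supersolutions \cite{Tr,W,D}.

3) A martingale part of $Y$ orthogonal to $M$ could be conditioned to stay high
without changing $a$ and $b$. We show that this contradicts the Krylov--Safonov
estimate.

\section{Assumptions and auxiliary facts}

Let $(\Omega,\F,(\F_t)_{t\le T},P)$ satisfy the usual conditions, with $T<\infty$
and $\F_0$ trivial. We write $E_\tau$ and $P_\tau$ for conditioning on $\F_\tau$.
Put $\mu=dt\times dP$ and $\cD=(0,T)\times\R^n$. For processes ``a.e.''\ refers to
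$\mu$, and for functions to Lebesgue measure. Semimartingales are RCLL. The
\emph{drift rate} of a special semimartingale is the density of the absolutely
continuous component of its predictable finite variation part.

An It\^o process is a process of the form \eqref{xi} with predictable $a,b$. We use
two conditions.

\smallskip
{\bf E$_k$)} $k^{-1}I\le a_t\le kI$ and $|b_t|\le k$ a.e.

{\bf E)} There are stopping times $T_k\uparrow T$ such that the inequalities of
E$_k$) hold a.e.\ on $[0,T_k)$.
\smallskip

Condition E) holds, for instance, if $a$ and $b$ have continuous paths and $a$ is
invertible. Under E) we denote by $\xi^k$ the process which equals $\xi$ up to $T_k$
and then continues, for all later times, as an independent Brownian motion on an
enlarged space. It satisfies E$_k$).

For $p=(t,z)$ and a variable point $(s,y)$ put $\rho^2=|s-t|+|y-z|^2$ and
$$
Q_r(p)=(t-r^2,t+r^2)\times B_r(z),\qquad Q_r^+(p)=(t+5r^2,t+6r^2)\times B_r(z).
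$$
Densities of sets are taken with respect to the cylinders $Q_r(p)$. Consider a
polynomial
$$
J(s,y)=f(p)+c(s-t)+q\cdot(y-z)+\tfrac12(y-z)\cdot H(y-z),
$$
with $H$ symmetric. It is a \emph{lower jet} of $f$ at $p$ if $f\ge J+o(\rho^2)$, an
\emph{upper jet} if $f\le J+o(\rho^2)$, and a \emph{Taylor jet} if it is both. It is
an \emph{approximate jet} if $f=J+o(\rho^2)$ along a set of density one at $p$. An
approximate jet is unique, and we write $f_t=c$, $f_z=q$, $f_{zz}=H$. Jets obey the
chain rule under smooth changes of the space variables and smooth changes of the
values with positive derivative. We put
$$
\cL_tf=\Big(f_t+b_t\cdot f_z+\frac12\tr(a_tf_{zz})\Big)(t,\xi_t).
$$

The next two propositions are known.

\begin{prop}[Krylov; Krylov and Safonov]\label{kr}
Let $\xi$ satisfy {\rm E$_k$)}.

{\rm a)} A Borel set $\Gamma\subset\cD$ is Lebesgue null if and only if
$\mu\{(t,\xi_t)\in\Gamma\}=0$.

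{\rm b)} For $\vartheta\in(0,1)$ there is $\kappa=\kappa(\vartheta,n,k)>0$ with the
following property. Let $r\le1$, let $\Gamma\subset Q_r^+(p)$ be Borel with
$|\Gamma|\ge\vartheta|Q_r^+(p)|$, and let $\sigma$ be a stopping time. Then on the
event $\{(\sigma,\xi_\sigma)\in\overline{Q_r(p)}\}$
$$
E_\sigma\int_\sigma^{\sigma'}I_\Gamma(s,\xi_s)\,ds\ge\kappa r^2,
$$
where $\sigma'$ is the first exit from $Q_{3r}(p)$ after $\sigma$. Both $p$ and
$\Gamma$ may depend $\F_\sigma$-measurably on $\omega$.
\end{prop}

Null sets are not charged by \cite[Ch.~2]{K80}. The lower bound goes back to
\cite{KSa}. In the form \cite[Theorem 3.5]{K21} it says the following. If
$|\xi_0-z|\le R/2$ and $\Gamma$ fills a given fraction of $[R^2,2R^2)\times B_R(z)$,
then the expected time spent in $\Gamma$ before leaving $B_R(z)$ is at least a
constant times $R^2$, uniformly for bounded $R$. Part b) is this statement for the
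conditional law given $\F_\sigma$, with $R^2=t+5r^2-\sigma$. Applied to the
processes $\xi_t-ct$, $c\in\R^n$, it gives the remaining half of a). For $n=1$ one
adds an independent coordinate.

\begin{prop}\label{pde}
{\rm a) (\cite{W}, \cite[Proposition 3.1]{D}, with time reversed.)} Let $w$ be
bounded and lower semicontinuous on an open set. Suppose that every smooth $\phi$
touching $w$ from below satisfies, at the point of contact,
$$
\phi_t+\min_{k^{-1}I\le a\le kI}\tfrac12\tr(a\phi_{zz})\le C .
$$
Then for a.e.\ $p=(t,z)$ there are $q$ and $j$ such that
\begin{equation}\label{par}
w(s,y)\ge w(p)+q\cdot(y-z)-j\rho^2\quad\text{for $(s,y)$ near $p$, $s\ge t$.}
\end{equation}

{\rm b) (\cite[Appendix 2]{K87}.)} A bounded function on a cylinder which is convex
in space and monotone in time has a Taylor jet almost everywhere.
\end{prop}

The first lemma turns a lower jet into an inequality between drifts. It needs
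neither ellipticity nor bounds on the coefficients.

\begin{lem}\label{touch}
Let $\xi$ be any It\^o process. Let $g:\cD\to(-\infty,\infty]$ be Borel and locally
bounded below, with a lower jet $J^p$, Borel in $p$, at each point of a Borel set
$\Sigma$. Suppose that $Z-\int\gamma\,ds$ is a local supermartingale and
$Z_t\ge g(t,\xi_t)$ a.e. Then
$$
\gamma_t\ge\cL_tJ^{(t,\xi_t)}\quad\text{a.e.\ on }
\{(t,\xi_t)\in\Sigma,\ Z_t=g(t,\xi_t)\}.
$$
\end{lem}

\begin{proof}
Take $T'<T''<T$ and a stopping time $\tau\le T'$ up to which $Z-\int\gamma\,ds$ is a
supermartingale and $|\xi|$, $\int(|a|+|b|+|\gamma|)ds$ are bounded by a constant
$K$. Fix $\vps>0$. Let $\Sigma_j$ consist of those $p=(t,z)\in\Sigma$ for which the
coefficients of $J^p$ are bounded by $j$ and
$$
g\ge J^p-\vps\rho^2-j\rho^4\quad\text{on }[t,T'']\times B_{K+1}(0).
$$
These sets increase to $\Sigma$. They are coanalytic, so we may replace them by
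Borel subsets with the same occupation measure.

Let $H$ be an optional subset of
$\{t<\tau,\ (t,\xi_t)\in\Sigma_j,\ Z_t=g(t,\xi_t)\}$, and put $s=(t+h)\wedge\tau$. By
right continuity of $Z$, on $H$ we have
$$
Z_s-Z_t\ge J^{(t,\xi_t)}(s,\xi_s)-J^{(t,\xi_t)}(t,\xi_t)-\vps\rho^2-j\rho^4,
\qquad\rho^2=s-t+|\xi_s-\xi_t|^2 .
$$
Divide by $h$, integrate over $H$ and condition on $\F_t$. As $h\to0$, the averages
of $a,b,\gamma$ over $[t,s]$ converge in $L^1(\mu)$. By dominated convergence
$$
\frac1hE\int_0^\tau\Big(\int_t^s(|a_u|+|b_u|)\,du\Big)^2dt\to0 .
$$
Hence the drift of $\xi$ does not contribute to the quadratic terms, and by the
Burkholder inequality the term $j\rho^4$ disappears. We obtain
$$
\int_H\gamma\,d\mu\ge\int_H\big(\cL_tJ^{(t,\xi_t)}-\vps(1+\tr a_t)\big)\,d\mu .
$$
Since $H,j,\vps$ and $\tau$ are arbitrary, the lemma follows.
\end{proof}

The second lemma removes the singular and the unbounded parts of a drift by paying
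for them slightly in advance.

\begin{lem}\label{maj}
Let $Y$ be a semimartingale with $|Y|\le1$ and drift rate $\alpha$. Let
$T_k\uparrow T$ be stopping times, $T'<T$ and $\vps>0$. Then there are $k$, a bounded
predictable $\gamma$ and a process $Z$ on $[0,T']$ such that

{\rm(i)} $Z-\int\gamma\,ds$ is a supermartingale;

{\rm(ii)} $Z\ge Y$, and $Z\ge1$ on $[T_k,T']$;

{\rm(iii)} outside a set of $\mu$-measure at most $\vps$ we have $t<T_k$, $Z_t=Y_t$
and $\gamma_t\le\alpha_t+\vps$.
\end{lem}

\begin{proof}
Let $A=\int\alpha\,ds+A^{\rm s}$ be the predictable finite variation part of $Y$, and
fix $\delta\in(0,1)$. Choose $k$ and a stopping time $\tau\le T_k$ such that
$P(\tau\le T')\le\delta$ and the variation of $A^\tau$ is bounded. Choose $j$ with
$E\int_0^\tau(1+|\alpha|)I_{\{|\alpha|>j\}}ds\le\delta$. On $[0,T']$ put
$$
\bar Y=Y^\tau+(1-Y_\tau)I_{[\tau,T']},\qquad
\bar\alpha=\alpha I_{\{|\alpha|\le j,\ t\le\tau\}}.
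$$
Let $C$ be the sum of the variation process of $A^\tau-\int\bar\alpha\,ds$ and the
compensator of $(1-Y_\tau)I_{[\tau,T']}$. Then $\bar Y-\int\bar\alpha\,ds-C$ is a
supermartingale.

The measure $dA^{\rm s}$ is carried by a predictable $\mu$-null set. Off this set the
measure $\mu^C=dC\,dP$ has mass at most $3\delta$. Approximating the set in the
measure $\mu+\mu^C$, we find a finite union $O$ of predictable rectangles with
\begin{equation}\label{O}
\mu(O)\le\delta,\qquad\mu^C(O^c)\le4\delta .
\end{equation}

For $\lambda\ge1$ let $\Theta$ be the Snell envelope of $C_t-\lambda t$ on $[0,T']$, and
put $R_t=\Theta_t-C_t+\lambda t\ge0$. Let $K$ be the increasing process in the
Doob--Meyer decomposition of $\Theta$. It does not increase on $\{R_->0\}$ (see
\cite[Ch.~II]{EK}, \cite{LX}). For $s<t$, replacing a stopping time $\sigma\ge s$ by
$\sigma\vee t$ lowers the reward by at most $\lambda(t-s)$. So $\Theta_t+\lambda t$ is
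a submartingale, and $0\le dK\le\lambda\,dt$. With $c=\lambda-dK/dt\in[0,\lambda]$ we
conclude that
\begin{equation}\label{R}
R+C-\int c\,ds\ \text{ is a martingale},\qquad c=\lambda\ \text{ a.e.\ on }\{R>0\}.
\end{equation}

Since $C$ is right continuous, for every $t$
$$
ER_t\le E\sup_{u\ge t}\big(C_u-C_t-\lambda(u-t)\big)\to0\quad\text{as }\lambda\to\infty.
$$
By \eqref{R}, the integral of $c$ over a predictable rectangle therefore tends to the
$\mu^C$-measure of the rectangle. Using \eqref{O}, fix $\lambda$ with
$\int_{O^c}c\,d\mu\le5\delta$. Then $\mu\{c\ge\sqrt\delta\}\le\delta+5\sqrt\delta$, and
$R=0$ a.e.\ on $\{c<\sqrt\delta\}$.

The processes $Z=\bar Y+R$ and $\gamma=\bar\alpha+c$ satisfy (i) and (ii). Outside the
union of $\{t\ge\tau\}$, $\{|\alpha|>j\}$ and $\{c\ge\sqrt\delta\}$ we have $Z=Y$ and
$\gamma\le\alpha+\sqrt\delta$ a.e. This gives (iii) for small $\delta$.
\end{proof}

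\section{The It\^o formula for Borel functions}

With a process $Z$ we associate a deterministic function, its \emph{lower edge} along
$\xi$. For an open set $O\subset\cD$ let $i(O)$ be the $\mu$-essential infimum of $Z_t$
on $\{(t,\xi_t)\in O\}$, and put
\begin{equation}\label{edge}
g(p)=\sup_{O\ni p}i(O).
\end{equation}
This function is lower semicontinuous.

\begin{prop}\label{env}
Let $\xi$ satisfy {\rm E$_k$)}, let $f$ be Borel and locally bounded on $\cD$, and let
$Z$ be a local supermartingale with $Z_t\ge f(t,\xi_t)$ a.e. Then

{\rm a)} almost surely $Z_t\ge g(t,\xi_t)$ for all $t\in(0,T)$;

{\rm b)} for every $p\in\cD$ and $\eta>0$, the fraction of $Q_r^+(p)$ occupied by
$\{f>g(p)+\eta\}$ tends to zero as $r\to0$; in particular $g\ge f$ a.e.;

{\rm c)} at almost every point of $\{g<\infty\}$ the function $g$ has an approximate
jet, which is also a lower jet.
\end{prop}

\begin{proof}
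a) In \eqref{edge} it suffices to use a countable base. For each $O$ in it,
$Z_t\ge i(O)$ for almost all $t$ with $(t,\xi_t)\in O$. By right continuity this holds
for all such $t$.

b) Suppose that $g(p)<\infty$ and that the fraction is at least $\vartheta$ for
arbitrarily small $r$. Given $\delta>0$, take such an $r$ with $g>g(p)-\delta$ on the
closure of $Q_{3r}(p)$. By \eqref{edge} there are a time $t$ and an event in $\F_t$ of
positive probability on which $(t,\xi_t)\in Q_r(p)$ and $Z_t<g(p)+\delta$. On this
event $Z-g(p)+\delta$ is, by a), a nonnegative supermartingale up to the exit time
$\sigma'\le t+10r^2$ from $Q_{3r}(p)$. Proposition \ref{kr}\,b) gives
$$
\eta\kappa r^2\le E_t\int_t^{\sigma'}(Z_s-g(p)+\delta)\,ds\le20\delta r^2,
$$
which is false for small $\delta$. It follows that $f(p)\le g(p)$ at every point of
approximate continuity of $f$.

c) The lower edge of $Z\wedge K$ is $g\wedge K$, so we may assume that $g$ is locally
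bounded. Let $\psi$ be smooth, and let $g-\psi$ have a strict local minimum, equal to
zero, at $p$. We claim that at $p$, for some matrix $a$ with $k^{-1}I\le a\le kI$,
\begin{equation}\label{visc}
\psi_t+\tfrac12\tr(a\psi_{zz})\le k|\psi_z| .
\end{equation}
Otherwise the opposite inequality holds for all such $a$ on a small ball $O$ around
$p$. We may assume that $g\ge\psi$ on $O$ and $g-\psi\ge\eta>0$ on $\partial O$. By
\eqref{edge}, for some $t$ we have $(t,\xi_t)\in O$ and $Z_t-\psi(t,\xi_t)<\eta$ with
positive probability. On this event $Z_s-\psi(s,\xi_s)$ is a nonnegative
supermartingale until the exit from $O$. At the exit it is at least $\eta$, a
contradiction.

Fix a cylinder $Q$ with compact closure in $\cD$, and put $w=-e^{-g}$. If
$\phi=-e^{-\psi}$ touches $w$ from below in $Q$, then by \eqref{visc}
$$
\phi_t+\tfrac12\tr(a\phi_{zz})\le e^{-g}\Big(k|\psi_z|-\frac{|\psi_z|^2}{2k}\Big)\le C.
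$$
So \eqref{par} holds at a.e.\ $p\in Q$. As $w$ is bounded, after increasing $j$ it
holds for all $(s,y)\in Q$ with $s\ge t$, and $|q|\le j$.

For fixed $j$, let $w_j(s,y)$ be the supremum of the constant $\inf_Qw$ and of the
right-hand sides of \eqref{par} over all such pairs $(p,q)$ with $t\le s$. Then
$w_j\le w$, and the sets $\{w_j=w\}$ cover almost all of $Q$. The function
$w_j(s,y)+j(|y|^2+s)$ is convex in $y$ and nondecreasing in $s$. By Proposition
\ref{pde}\,b), $w_j$ has a Taylor jet a.e. At a density point of $\{w_j=w\}$ belonging
to this set, such a jet is both a lower and an approximate jet of $w$. It remains to
return to $g=-\ln(-w)$.
\end{proof}

\begin{prop}\label{orth}
Let $\xi$ satisfy {\rm E)}, let $f$ be Borel, and let $Y$ be a semimartingale with
$Y_t=f(t,\xi_t)$ a.e. Then on $[0,T)$
$$
Y=Y_0+\int\zeta\cdot dM+A
$$
for a predictable $\zeta$ and a predictable process $A$ of finite variation.
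\end{prop}

\begin{proof}
Extend $f$ by zero for $t\ge T$. Let $\med_r(p)$ be the smallest median of $f$ on
$Q_r^+(p)$; it is a Borel function of $p$. Fix $k$, work with $\xi^k$ in place of $\xi$,
and let $\kappa=\kappa(1/2,n,k)$. The time spent in $Q_r^+(p)$ is at most $r^2$. Hence
Proposition \ref{kr}\,b) has the following consequence.

\smallskip
$(*)$ Started in $\overline{Q_r(p)}$, the process spends positive time in
$Q_r^+(p)\cap\{f\le\med_r(p)\}$ with conditional probability at least $\kappa$. The
same holds for $\{f\ge\med_r(p)\}$.
\smallskip

\emph{Step 1: $Y$ is predictable.} Let $\sigma$ be a stopping time and $\eta>0$. Consider
the event that $T_k\le\sigma+6r^2$ or $|Y-Y_\sigma|$ exceeds $\eta$ on
$[\sigma,\sigma+6r^2]$. On $\{\sigma<T_k\}$ its $P_\sigma$-probability decreases to zero
with $r$. By $(*)$ this probability is at least $\kappa$ when
$|Y_\sigma-\med_r(\sigma,\xi_\sigma)|>\eta$. Therefore
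$Y_\sigma=\bar f(\sigma,\xi_\sigma)$ on $\{\sigma<T_k\}$, where
$\bar f=\limsup_j\med_{1/j}$. By the section theorem $Y=\bar f(\cdot,\xi)$ on $[0,T)$.

A predictable semimartingale is special and has a continuous martingale part. Thus
$$
Y=Y_0+N+L+A,\qquad N=\int\zeta\cdot dM,
$$
where $L$ is a continuous local martingale orthogonal to $M$. We must show that $L=0$.

\emph{Step 2: distance to the median.} Take $T'<T$ and stopping times
$\tau_0\le\tau\le T_k\wedge T'$ such that $L$, $\la L\ra$, $\la N\ra$ and the variation
of $A$ are bounded up to $\tau$. Stop $Y,N,L,A$ at $\tau$. Let $C_t$ be the variation of
$A$ on $[0,t]$ plus $I_{\{t\ge\tau\}}$. For $r,\vps\in(0,1)$ define
$$
\tau_{j+1}=\inf\{t\ge\tau_j:|\xi_t-\xi_{\tau_j}|\ge r\}\wedge(\tau_j+r^2),
\qquad f_j=\med_r(\tau_j,\xi_{\tau_j}).
$$

Let $\sigma$ be $\tau_j$ or $\tau_{j+1}$. The sum of the squared increments of $\xi$
along this partition between $\tau_{j+1}$ and $\tau_j+6r^2$ has conditional mean at
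most $c(n,k)r^2$. If $\tau_{j+m}<\tau_j+6r^2$, this sum is at least $(m-7)r^2$. So we
can fix $m=m(n,k)$ such that
\begin{equation}\label{count}
P_\sigma(\tau_{j+m}<\tau_j+6r^2)\le\kappa/2 .
\end{equation}
Both $(*)$ and \eqref{count} hold under every measure for which $\xi$ satisfies E$_k$).
Put
$$
L_j^*=\osc_{[\tau_j,\tau_{j+m}]}L,\qquad
N_j^*=\vps\wedge\Big(\osc_{[\tau_j,\tau_{j+m}]}N+C_{\tau_{j+m}}-C_{\tau_j}\Big),
$$
and $\eta=\vps\wedge\frac12|Y_\sigma-f_j|$. We claim that
\begin{equation}\label{key}
\frac\kappa2\,\eta^2\le E_\sigma\big[(N_j^*+L_j^*)N_j^*\big]
\quad\text{on }\{\sigma<\tau\}.
\end{equation}

By symmetry it suffices to consider the event $\{\sigma<\tau,\ Y_\sigma>f_j\}$. On it
let $\Lambda_t=1+(L_t-L_\sigma)/\eta$ for $t\ge\sigma$, stopped on reaching zero. Put
$\Lambda=1$ before $\sigma$ and off the event. This is a nonnegative continuous
martingale orthogonal to the martingale part of $\xi$. Under the measure
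$P'=\Lambda_\infty\cdot P$ the process $\xi$ therefore has the same coefficients, while
on our event $L-L_\sigma$ never reaches $-\eta$.

By $(*)$ and \eqref{count}, with $P'_\sigma$-probability at least $\kappa/2$ the process
spends positive time in $\{f\le f_j\}$ between $\sigma$ and $\tau_{j+m}$. In that case
either $\tau\le\tau_{j+m}$, so that $N_j^*=\vps$, or $Y$ falls by at least $2\eta$ while
$L$ falls by less than $\eta$. In both cases $N_j^*\ge\eta$. Hence
$$
\frac\kappa2\le P'_\sigma(N_j^*\ge\eta)
\le E_\sigma\Big[\Big(1+\frac{L_j^*}\eta\Big)I_{\{N_j^*\ge\eta\}}\Big]
\le\frac1{\eta^2}E_\sigma\big[(N_j^*+L_j^*)N_j^*\big],
$$
which is \eqref{key}.

\emph{Step 3: summation.} Below $c$ depends only on $n$ and $k$. On
$\{\tau_{j+1}<\tau\}$ we apply \eqref{key} at both $\tau_j$ and $\tau_{j+1}$ to bound the
increment of $Y$, and hence that of $L$. On $\{\tau_j<\tau\le\tau_{j+1}\}$ we have
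$N_j^*=\vps$. This gives
\begin{equation}\label{incr}
E\big(\vps\wedge|L_{\tau_{j+1}}-L_{\tau_j}|\big)^2\le c\,E\big[(N_j^*+L_j^*)N_j^*\big].
\end{equation}
Let $e_L=E(\la L\ra_\tau-\la L\ra_{\tau_0})$ and
$e_N=E(\la N\ra_\tau-\la N\ra_{\tau_0})$. Each time belongs to at most $m$ of the
intervals $(\tau_j,\tau_{j+m}]$, so Doob's inequality yields
$$
E\sum_j(L_j^*)^2\le c\,e_L,\qquad E\sum_j(N_j^*)^2\le c\,(e_N+\vps EC_\tau).
$$
Sum \eqref{incr} over $j$. Let $r\to0$, using Fatou's lemma on the left, and then let
$\vps\to0$. We get $e_L\le c(e_N+\sqrt{e_Le_N})$, that is, $e_L\le c\,e_N$ with a new
constant.

Since $\tau_0\le\tau$ are arbitrary, $c\la N\ra-\la L\ra$ is a continuous local
submartingale of finite variation on $[0,T_k)$, and so it is increasing. The same
argument applies to $f(t,z)-q\cdot z$, for which $L$ is unchanged. Thus on $[0,T_k)$
$$
d\la L\ra_t\le c\,(\zeta_t-q)\cdot a_t(\zeta_t-q)\,dt\quad\text{for all }q\in\mathbb Q^n .
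$$
Hence $\la L\ra$ is absolutely continuous with density zero, and $L=0$.
\end{proof}

\begin{thm}\label{main}
Let $\xi$ satisfy {\rm E)}. Let $f:\cD\to\R$ be Borel, and let $Y$ be a semimartingale
with $Y_t=f(t,\xi_t)$ a.e. Then $f$ has an approximate jet at $(t,\xi_t)$ for
a.e.\ $(t,\omega)$. Formula \eqref{ito} holds for all $t<T$, where $A^{\rm s}$ is a
predictable process of finite variation whose paths are singular with respect to $dt$.
If $\xi$ satisfies {\rm E$_k$)}, the jet exists at almost every point of $\cD$.
\end{thm}

\begin{proof}
We may replace $f$ and $Y$ by $\tanh f$ and $\tanh Y$. Indeed, the chain rule for jets
and the ordinary It\^o formula for $\tanh^{-1}$ carry the result back, and the jump
terms go into $A^{\rm s}$. So let $|f|,|Y|\le1$. By Proposition \ref{orth},
$$
Y=Y_0+\int\zeta\cdot dM+\int\alpha\,ds+A^{\rm s}.
$$
We have to show that the jet exists, that $\alpha_t=\cL_tf$ and that
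$\zeta_t=f_z(t,\xi_t)$.

Fix $T'<T$ and $\vps>0$. Take $k,Z,\gamma$ from Lemma \ref{maj}, and a constant
$c\ge\gamma$. By (ii), $Z_t\ge f(t,\xi^k_t)$ a.e.\ on $[0,T']$. Apply Proposition
\ref{env} on this interval to $Z_t-ct$ and $f-ct$, and add $ct$ to the lower edge. We
obtain a function $g$ which has property c) and satisfies $g\ge f$ a.e.\ and
$Z_t\ge g(t,\xi_t^k)$.

Let $\Sigma$ be a Borel subset of $\{f=g\}$ of full measure in it, consisting of density
points at which c) holds. At each point of $\Sigma$ the function $f$ has an approximate
jet, and this jet is a lower jet of $g$. Outside the exceptional set in (iii),
Proposition \ref{kr}\,a) gives a.e.
$$
f(t,\xi_t)\le g(t,\xi_t)\le Z_t=Y_t=f(t,\xi_t),
$$
and hence $(t,\xi_t)\in\Sigma$. There Lemma \ref{touch} yields
$\cL_tf\le\gamma_t\le\alpha_t+\vps$. Since $\vps$ and $T'$ are arbitrary, the jet exists
and $\cL_tf\le\alpha_t$ a.e. Applying this to $-f$, we get $\cL_tf=\alpha_t$ a.e.

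Now let $e\in\R^n$ and $\phi=(1+|a|)^{-1}$, and pass to the equivalent measure with
density $\cE_T(\int\phi\,e\cdot dM)$. Condition E) is preserved, $b$ becomes
$b+\phi ae$, and $\alpha$ becomes $\alpha+\phi\,\zeta\cdot ae$. The identity just proved
holds under both measures, so $\zeta\cdot ae=f_z\cdot ae$ a.e. As $a$ is invertible,
$\zeta_t=f_z(t,\xi_t)$ a.e. The last assertion follows from Proposition \ref{kr}\,a).
\end{proof}

\begin{rem}
None of the three qualifications in the theorem can simply be dropped.

The term $A^{\rm s}$ is present in Tanaka's formula.

Approximate jets cannot be replaced by Taylor jets. In $\R^3$ let
$f(z)=\sum_jc_j|z-z_j|^{-1}$, with dense poles, $c_j>0$ and $f(0)<\infty$. For a Brownian
motion $W$ the process $f(W)$ is a supermartingale, but $f$ is essentially unbounded on
every open set.

The assertion can fail if $a$ vanishes at a single instant. Let $T=2$ and
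$\xi_t=\epsilon_t|t-1|e^{W_t}$, where $\epsilon_t=1$ for $t<1$ and $\epsilon_t$ is an
independent fair sign, revealed at time $1$, for $t\ge1$. Then
$I_{\{t>1\}}\operatorname{sign}\xi_t$ agrees a.e.\ with a discontinuous martingale.
\end{rem}

By uniqueness of the canonical decomposition, Theorem \ref{main} gives the following
passage from backward equations to PDEs. It covers systems and fully coupled equations,
with no regularity of the coefficients.

\begin{cor}\label{bsde}
Let $\xi$ satisfy {\rm E$_k$)}, and let a vector-valued process $Y$ satisfy
$$
dY_t=-F(t,\xi_t,Y_t,\psi_t)\,dt+\psi_t\,dM_t+dL_t,
$$
where $L$ is a local martingale orthogonal to $M$ and $L_0=0$. Suppose that $a_t$ and
$b_t$, like $F$, are Borel functions of $(t,\xi_t,Y_t,\psi_t)$. If $Y_t=u(t,\xi_t)$
a.e.\ for a Borel function $u$, then $L=0$ on $[0,T)$, $\psi_t=u_z(t,\xi_t)$ a.e., and
$$
u^i_t+b\cdot u^i_z+\tfrac12\tr(au^i_{zz})+F^i=0\quad\text{a.e.\ in }\cD .
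$$
Here the derivatives are approximate, and $a,b,F$ are evaluated at $(t,z,u,u_z)$.
\end{cor}

\begin{rem}
For the same reason, the generalized first derivatives of \cite{CM96} and
\cite[Appendix B]{MT} are the approximate ones, and the generalized $L$-operator is the
sum of its separate terms.

Theorem \ref{main} also restricts non-Markov models. Let $n=1$, let $\xi$ be a local
martingale satisfying E), and let a claim have a local martingale price $f(t,\xi_t)$.
Then $f_t+\frac12a_tf_{zz}=0$ a.e.\ along $\xi$. So where $f_{zz}\ne0$ the volatility is
necessarily a function of $(t,\xi_t)$.
\end{rem}

\section{Diffusion markets with a general utility function}

We consider the model of \cite[Section 5]{MT}. There are $d$ stocks $S$ and $n-d$ factors
$R$, driven by an $n$-dimensional Brownian motion $W=(W^S,W^\perp)$, where $W^S$ has
dimension $d$. With $\xi=(\ln S,R)$,
\begin{align*}
dS_t&=\diag(S_t)\,\sigma^S(t,\xi_t)\,d\hat W_t,\qquad d\hat W_t=dW^S_t+\theta(t,\xi_t)\,dt,\\
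d\xi_t&=\beta(t,\xi_t)\,dt+\sigma_1(t,\xi_t)\,dW^S_t+\sigma_2(t,\xi_t)\,dW^\perp_t .
\end{align*}
Put $\sigma=(\sigma_1,\sigma_2)$, and let $*$ denote transposition. We assume:

\smallskip
{\bf S1)} the coefficients $\theta,\beta,\sigma$ are Borel and bounded;

{\bf S2)} $\sigma\sigma^*$ is uniformly elliptic;

{\bf S3)} $\xi$ is a Markov process with respect to $(\F_t)$.
\smallskip

Condition S3) holds whenever the system is well posed in law, but neither uniqueness nor
a strong solution is required. A strategy $\pi$ has wealth $X=x+\int h\cdot d\hat W$,
where $h=(\sigma^S)^*\diag(S)\pi$. It is admissible if $X\ge0$.

For a utility $U:(0,\infty)\to\R$, with $U(0)=U(0+)$ and right derivative $U'$, we use the
following conditions.

\smallskip
{\bf B1)} $U$ is concave and strictly increasing, and $|U(x)|\le C(x^\nu+x^{-\nu'})$ for
some $\nu\in(0,1)$ and $\nu'>0$.

{\bf B2)} $x^{c_1}U'(x)$ is nonincreasing for some $c_1>0$.

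{\bf B3)} $x^{c_2}U'(x)$ is nondecreasing for some $c_2<\infty$.
\smallskip

For smooth $U$, conditions B2) and B3) mean $c_1\le-xU''/U'\le c_2$. We may and do take
$c_1<1<c_2$. Put $\cL v=v_t+\beta\cdot v_z+\frac12\tr(\sigma\sigma^*v_{zz})$. The Bellman
equation (5.3) of \cite{MT} reads, in logarithmic prices,
\begin{equation}\label{hjb}
\cL v=\frac{|\theta v_x+\sigma_1^*v_{xz}|^2}{2v_{xx}} .
\end{equation}

\begin{thm}\label{bell}
Let {\rm S1)--S3)} and {\rm B1)} hold. There is a continuous function $v$ on
$(0,T)\times(0,\infty)\times\R^n$, concave in $x$, such that $V(t,x)=v(t,x,\xi_t)$
a.e.\ and $v(t,x,z)\to U(x)$ as $t\to T$. Denote by $v_{xx}$ its second derivative in $x$,
which exists a.e.\ by concavity.

{\rm a)} At almost every point of $\{v_{xx}<0\}$ the function $v$ has a Taylor jet in
$(t;x,z)$ and satisfies \eqref{hjb}.

{\rm b)} If {\rm B2)} holds, then $v_{xx}<0$ a.e. So \eqref{hjb} holds almost everywhere.

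{\rm c)} If {\rm B2)} and {\rm B3)} hold, then for almost every initial capital $x$ the
optimal wealth process satisfies
\begin{equation}\label{fb}
X_t=x-\int_0^t\frac{\theta v_x+\sigma_1^*v_{xz}}{v_{xx}}(s,X_s,\xi_s)\cdot d\hat W_s .
\end{equation}
\end{thm}

\begin{proof}
Let $v$ be the Borel function of Lemma \ref{mark}, and put
$\tilde v(t,y,z)=\sup_{x>0}(v(t,x,z)-xy)$ for $y>0$. Define $\tilde V$ from $V$ in the
same way. By Lemma \ref{mark}, $v$ and $\tilde v$ have power growth in $x$ and $y$. By
concavity and convexity they are locally Lipschitz in these variables, uniformly in
$(t,z)$.

\emph{Step 1: nondegenerate test processes.} The pair formed by a wealth process and $\xi$
is degenerate, so we add noise. Let $B$ be an independent Brownian motion. For constant
$u\in\R^d$, $e\in\R^{n-d}$ and $\vps>0$ put
$$
X=\cE(u\cdot\hat W+\vps B),\qquad
Y=\cE\Big(-\int\theta\cdot dW^S+e\cdot W^\perp+\vps B\Big).
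$$
Each of $(\ln X,\xi)$ and $(\ln Y,\xi)$ satisfies E$_k$) in dimension $n+1$, for some $k$.

The optimality principle (\cite{EK}, \cite[Proposition A1]{MT}) states that
$V(s,x)=\esssup E_sV(t,X'_t)$ for $s\le t$, the supremum being over wealth processes with
$X'_s=x$. Together with Jensen's inequality for the increment of $B$, it shows that
$V(t,X_t)$ is a supermartingale. Since $X'Y$ is a supermartingale, it also gives
$$
V(s,x)\le\esssup_{X'}E_s\big(\tilde V(t,Y_t)+X'_tY_t\big)\le E_s\tilde V(t,Y_t)+xY_s .
$$
So $\tilde V(t,Y_t)$ is a submartingale. After regularization on the right,
$v(t,X_t,\xi_t)$ and $-\tilde v(t,Y_t,\xi_t)$ agree a.e.\ with RCLL supermartingales.
Proposition \ref{env} applies to both, in the variables $\ln x$ and $\ln y$.

\emph{Step 2: continuity.} By Proposition \ref{kr}\,a), the two lower edges are $g$ and
$-\tilde g$, where $g$ is the essential lower limit of $v$ and $\tilde g$ is the essential
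upper limit of $\tilde v$. They do not depend on $u,e,\vps$. By Proposition \ref{env},
$g=v$ and $\tilde g=\tilde v$ a.e. Because of the uniform Lipschitz property, these limits
may be taken in $(t,z)$ alone. Hence $g$ is concave and nondecreasing in $x$, $\tilde g$ is
convex and nonincreasing in $y$, and $g\le\tilde g+xy$.

Fix $(t,x,z)$ and $\eta>0$. Let $K$ be a uniform bound for the slopes of $v$ at $x$, and
let $y_i=i\eta$ for $1\le i\le K/\eta+1$. By Proposition \ref{env}\,b) and the Lipschitz
property, there is a point $(s,z')$ such that
$$
v(s,x,z')\le g(t,x,z)+\eta,\qquad
\tilde v(s,y_i,z')\ge\tilde g(t,y_i,z)-\eta\quad\text{for all }i.
$$
As $\tilde v$ is nonincreasing in $y$, we have
$v(s,x,z')\ge\min_i(\tilde v(s,y_i,z')+xy_i)-x\eta$. Letting $\eta\to0$, we obtain
$$
g(t,x,z)=\inf_{y>0}\big(\tilde g(t,y,z)+xy\big).
$$
The left side is lower semicontinuous and the right side is upper semicontinuous, so $g$
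is continuous. From now on we take $v=g$ and $\tilde v=\tilde g$. These functions are
conjugate for every $(t,z)$. By continuity the properties in Lemma \ref{mark} now hold
everywhere. In particular $v_x>0$, and the terminal condition holds.

\emph{Step 3: two inequalities.} By Proposition \ref{env}\,c), almost everywhere $v$ has an
approximate jet which is a lower jet, and $\tilde v$ has an approximate jet which is an
upper jet. Apply Lemma \ref{touch}, with $\gamma=0$, and Proposition \ref{kr}\,a) for all
rational $u,e,\vps$, and let $\vps\to0$. Almost everywhere these jets satisfy, for all
$h\in\R^d$ and $l\in\R^{n-d}$,
\begin{gather}
\cL v+h\cdot(\theta v_x+\sigma_1^*v_{xz})+\tfrac12|h|^2v_{xx}\le0,\label{pr}\\
\cL\tilde v-y\theta\cdot\sigma_1^*\tilde v_{yz}+l\cdot\sigma_2^*\tilde v_{yz}
+\tfrac12(y^2|\theta|^2+|l|^2)\tilde v_{yy}\ge0 .\label{du}
\end{gather}
Call the points with these properties \emph{regular} for $v$ and for $\tilde v$,
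respectively.

\emph{Step 4: the jets are conjugate.} We use the following classical fact:
\begin{equation}\label{mono}
\text{a monotone function has derivative zero a.e.\ on the preimage of a null set.}
\end{equation}
Apply it to $x\mapsto v_x(t,x,z)$ and use Fubini's theorem. For almost every point
$p=(t,x,z)$ of $\{v_{xx}<0\}$, the point $p$ is regular for $v$ and the point
$\tilde p=(t,y,z)$, with $y=v_x(p)$, is regular for $\tilde v$. Let $J$ and $\tilde J$ be
the jets at these points.

The inequality $v(t,x,z')\le\tilde v(t,y',z')+xy'$ is an equality at $(y',z')=(y,z)$. Since
$J$ is a lower jet and $\tilde J$ is an upper jet, it follows that $\tilde v_y=-x$ and
$\tilde v_z=v_z$. Therefore the functions
\begin{align*}
v^r(s,x',z')&=r^{-2}\big(v(t+r^2s,x+rx',z+rz')-v(p)-ryx'-rv_z\cdot z'\big),\\
\tilde v^r(s,y',z')&=r^{-2}\big(\tilde v(t+r^2s,y+ry',z+rz')-\tilde v(\tilde p)
+rxy'-rv_z\cdot z'\big)
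\end{align*}
converge locally in measure, as $r\to0$, to the parts of $J$ and $\tilde J$ of parabolic
degree two. They are conjugate in the middle variable.

Along a subsequence, for a.e.\ $(s,z')$ they converge a.e.\ in the middle variable, and so
locally uniformly by convexity. Conjugacy passes to such limits. Thus $\tilde J$ is the
conjugate of $J$. In particular $J_{xx}<0$, and the coefficients satisfy
\begin{equation}\label{leg}
\tilde v_t=v_t,\qquad\tilde v_{yy}=-\frac1{v_{xx}},\qquad
\tilde v_{yz}=\frac{v_{xz}}{v_{xx}},\qquad
\tilde v_{zz}=v_{zz}-\frac{v_{xz}v_{xz}^*}{v_{xx}} .
\end{equation}
For $(s,x',z')$ near $p$ take $y'=J_x(s,x',z')=y+O(\rho)$. Then
$$
v(s,x',z')\le\tilde v(s,y',z')+x'y'\le\tilde J(s,y',z')+x'y'+o(\rho^2)
=J(s,x',z')+o(\rho^2).
$$
So $J$ is a Taylor jet. Substituting \eqref{leg} in \eqref{du} gives
$$
\cL v\ge\frac{|\theta v_x+\sigma_1^*v_{xz}|^2+|l-\sigma_2^*v_{xz}|^2}{2v_{xx}} .
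$$
Take $l=\sigma_2^*v_{xz}$ here, and maximize over $h$ in \eqref{pr}. The two inequalities
give \eqref{hjb}, which proves a).

\emph{Step 5.} Under B2), Lemma \ref{mark} gives $xv_{xx}\le-c_1v_x<0$. This proves b).

Assume also B3), and let $X=x+\int h\cdot d\hat W$ be optimal. By Lemma \ref{flow}, for
a.e.\ $x$ the point $(t,X_t,\xi_t)$ is a.e.\ one at which the conclusion of a) holds. The
process $v(t,X_t,\xi_t)$ agrees a.e.\ with the martingale $E_tU(X_T)$. Apply Lemma
\ref{touch} to $-v$ and the It\^o process $(\ln X,\xi)$. It shows that the left side of
\eqref{pr}, with $h=h_t$, is nonnegative a.e. By \eqref{hjb} this expression equals
$$
\frac{v_{xx}}2\Big|h_t+\frac{\theta v_x+\sigma_1^*v_{xz}}{v_{xx}}\Big|^2 .
$$
Since $v_{xx}<0$, we obtain \eqref{fb}.
\end{proof}

\appendix
\section{}

Here we prove the two facts about the utility maximization problem used in Section 4. The
first is standard.

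\begin{lem}\label{mark}
Under {\rm S1)--S3)} and {\rm B1)} there is a Borel function $v$, concave and increasing in
$x$, with $V(t,x)=v(t,x,\xi_t)$ a.e. For some constant $C$ and some positive function
$\delta$ it satisfies
$$
U(x)\le v(t,x,z)\le C(1+x^\nu),\qquad v(t,x+1,z)-v(t,x,z)\ge\delta(x),
$$
and $v(t,x,z)\to U(x)$ as $t\to T$, uniformly in $z$. If $U$ satisfies {\rm B2)} or
{\rm B3)}, so does $v(t,\cdot,z)$, with the same constant.
\end{lem}

\begin{proof}
Let $\mathcal Z=\cE(-\int\theta\cdot dW^S)$. The ratio $\mathcal Z_T/\mathcal Z_t$ has
bounded conditional moments of all real orders. By H\"older's inequality
$E_tX_T^\nu\le Cx^\nu$ whenever $X_t=x$, which gives the upper bound. It also gives
$P_t(X_T\le K)\ge1/2$ for some $K=K(x)$, so we may take
$\delta(x)=\frac12(U(K+1)-U(K))$. Let $\tilde U$ be the conjugate of $U$ and $y=U'(x)$.
Then $V(t,x)\le E_t\tilde U(y\mathcal Z_T/\mathcal Z_t)+xy$, and the right side tends to
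$U(x)$ uniformly in $\omega$ as $t\to T$.

Condition B3) says that $U$ is a convex function of $x^{1-c_2}$. This passes to
$V(t,x)=\esssup_{X_t=1}E_tU(xX_T)$. Condition B2) says that $U$ is a concave function of
$x^c$, where $c=1-c_1\in(0,1)$. The mean $m(x_1,x_2)=((x_1^c+x_2^c)/2)^{1/c}$ is concave
and homogeneous. So if $X^1,X^2$ start from $x_1,x_2$, then $m(X^1,X^2)$ is dominated by
the wealth process $\nabla m(x_1,x_2)\cdot(X^1,X^2)$, which starts from $m(x_1,x_2)$. Hence
$V(t,m(x_1,x_2))\ge\frac12(V(t,x_1)+V(t,x_2))$, and B2) passes to $V$.

It remains to show that $V(t,x)$ is a function of $\xi_t$. Let $V^\vps$ be the value for the
utility $U(\cdot+\vps)$, which is bounded below. Then
$V(t,x)\le V^\vps(t,x)\le V(t,x+\vps)$. In $V^\vps$ it suffices to use strictly positive
wealth processes $x\cE(\int_t u\cdot d\hat W)$. By approximation in probability and Fatou's
lemma, we may also take $u$ constant between the points of a dyadic partition of $[t,T]$,
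with values in a finite subset of $\mathbb Q^d$.

For a fixed partition and a fixed finite set, the value is computed by backward induction.
The increments of $\hat W$ after a time $s$ are functionals of $(\xi_u)_{u\ge s}$, because
$\sigma$ is invertible. So by S3) each step of the induction gives a function of the current
wealth and state. Hence $V(t,x)$ is $\sigma(\xi_t)$-measurable.

For rational $x$ define $v(\cdot,x,\cdot)$ as the conditional expectation, under $\mu$, of
the supermartingale $V(\cdot,x)$ given $(t,\xi_t)$. By Proposition \ref{kr}\,a) the stated
properties hold outside a null set of $(t,z)$. Extend $v$ in $x$ by continuity, and put
$v=U$ on the null set.
\end{proof}

The next proof uses the change of measure and num\'eraire of Kramkov and S\^\i rbu
\cite{KSi}. A related statement for utilities on the whole line is
\cite[Proposition 1]{MT17}.

\begin{lem}\label{flow}
Let {\rm S1)--S3)} and {\rm B1)--B3)} hold, and let $X^x$ be the optimal wealth with initial
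capital $x$. If $\mathcal N\subset(0,T)\times(0,\infty)\times\R^n$ is a Borel null set, then
$\mu\{(t,X^x_t,\xi_t)\in\mathcal N\}=0$ for a.e.\ $x$.
\end{lem}

\begin{proof}
The utility is $C^1$, is strictly concave and satisfies the Inada conditions, and the dual
value function is finite. By \cite{KSch} the optimal $X=X^x>0$ exists and is unique.
Moreover, there is a positive process $Y$ with $Y_T=U'(X_T)$ such that $XY$ is a martingale
and $X'Y$ is a supermartingale for every wealth process $X'$. Concavity of $U$ then gives
$V(t,x')\le V(t,X_t)+Y_t(x'-X_t)$. Thus $Y_t=V_x(t,X_t)$.

Let $\bar X,\bar Y$ correspond to $\bar x>x$. Put $D=\bar X/X$ and $G=\bar Y/Y$, and let
$\hat P\sim P$ have density proportional to $X_TY_T$. Let $\sigma_j$ be the time at which $D$
reaches a level $j>D_0$. Both $XD^{\sigma_j}$ and $X(j-D^{\sigma_j})$ are nonnegative wealth
processes. Their products with $Y$ are supermartingales whose sum is a martingale. So $D$ is
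a $\hat P$-local martingale.

By symmetry $X\bar Y$ is a $P$-local martingale, that is, $G$ is a $\hat P$-local martingale.
The product $DG$ is a $\hat P$-martingale. Hence $\Delta=D-1$ and $\Gamma=1-G$ are orthogonal
$\hat P$-local martingales, and $\Delta$ is continuous.

By Lemma \ref{mark}, $G$ lies between $D^{-c_1}$ and $D^{-c_2}$. So the local martingale
$\Delta\Gamma$ is nonnegative and vanishes only when $\Delta=0$. It is absorbed at zero, and
therefore $\bar X\ge X$. Also, $1-2^{-c_1}\le\Gamma/\Delta\le c_2$ while $0<\Delta\le1$.

Let $\Delta_0<1$ and $\delta\in(0,1)$, and let $\tau\le T$ be the exit time of $\Delta$ from
$(\delta\Delta_0,1)$. With $L=\int d\Delta/\Delta$, It\^o's formula shows that
$\Gamma/\Delta-\int(\Gamma/\Delta)\,d\la L\ra$ is a local martingale on $[0,\tau]$. Hence
$\hat E\la L\ra_\tau\le c_2/(1-2^{-c_1})$. Since $\ln(\Delta/\Delta_0)=L-\frac12\la L\ra$ and
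$\hat P(\Delta_\tau=1)\le\Delta_0$, we get
\begin{equation}\label{tight}
\hat P\Big(\min_t\Delta_t\le\delta\Delta_0\Big)\le\frac{C(c_1,c_2)}{\ln(1/\delta)}+\Delta_0 .
\end{equation}

Let $\Phi_t(x)$ be the infimum of $X_t^{x'}$ over rational $x'>x$. It is jointly measurable
and nondecreasing in $x$. Since $x\mapsto\int\arctan X^x\,d\mu$ is monotone, $\Phi(x)=X^x$
a.e.\ for all but countably many $x$. The measure $\hat P$ does not depend on $\bar x$.
Letting $\bar x\downarrow x$ and then $\delta\to0$ in \eqref{tight}, we find by Fatou's lemma
that $\partial_x\Phi_t(x)>0$ for a.e.\ $(t,\omega,x)$.

By Proposition \ref{kr}\,a), the section $\{x':(t,x',\xi_t)\in\mathcal N\}$ is null for
a.e.\ $(t,\omega)$. By \eqref{mono} so is its preimage under $\Phi_t$. Fubini's theorem
completes the proof.
\end{proof}

\end{document}
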